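# Error Exponents of Likelihood Ratio Testing with Unmodeled Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test between two memoryless models when the observation is in fact a Markov chain of order $k$, within relative entropy rate $R$ of the model. The worst-case error exponent has a phase transition at a memory proportional to $\log(1/R)$, and we find the constant. Below this memory, the loss in exponent is asymptotic to $S\sqrt{R(1+S^2/2)^k}$, where $S$ is the known memoryless sensitivity. Above it, the loss does not vanish as $R\to0$, and we compute its limit. We also find the limiting exponent tradeoff of the best robust tests. These can retain the full matched tradeoff where the likelihood ratio test has exponent zero.

## I. Introduction and Preliminaries

Let $\hat P_1\ne\hat P_2$ be strictly positive distributions on a finite alphabet $\mathcal X$, and put $\ell(x)=\log(\hat P_2(x)/\hat P_1(x))$. The likelihood ratio test built from these models is

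$$
\hat\phi_{\hat\gamma}(x_1,\dots,x_n)=1+\mathbb 1\Big\{\frac1n\sum_{t=1}^n\ell(x_t)\ge\hat\gamma\Big\}. \tag{1}
$$

Logarithms are natural. We write $H(T)$ for entropy, $D(T\|P)$ for relative entropy and $H(T,P)=-\sum_xT(x)\log P(x)$ for cross entropy. For real $\mu$, define

$$
\Lambda(\mu)=\log\sum_x\hat P_1^{1-\mu}(x)\hat P_2^{\mu}(x),\qquad Q_\mu(x)=\hat P_1(x)e^{\mu\ell(x)-\Lambda(\mu)}. \tag{2}
$$

The function $\Lambda$ is strictly convex, with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda'(\mu)=\mathbb E_{Q_\mu}\ell$. Every distribution $T$ satisfies

$$
D(T\|\hat P_1)-\mu\,\mathbb E_T\ell=D(T\|Q_\mu)-\Lambda(\mu)\ge-\Lambda(\mu). \tag{3}
$$

We assume throughout that $-D(\hat P_1\|\hat P_2)<\hat\gamma<D(\hat P_2\|\hat P_1)$, so that $\Lambda'(\lambda)=\hat\gamma$ for a unique $\lambda\in(0,1)$. If the models are correct, the type-I and type-II error exponents of (1) are

$$
E_i=D(Q_\lambda\|\hat P_i),\qquad i=1,2, \tag{4}
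$$

and these pairs trace the optimal tradeoff as $\hat\gamma$ varies [3], [4].

Boroumand and Guillén i Fàbregas [1] let the data be i.i.d. with an unknown distribution $P_i$ satisfying $D(\hat P_i\|P_i)\le R_i$. They showed that the worst-case exponent is

$$
E_i-S_i\sqrt{R_i}+o(\sqrt{R_i}),\qquad S_i^2=2\,\mathrm{Var}_{\hat P_i}\bigg(\frac{Q_\lambda(X)}{\hat P_i(X)}\bigg). \tag{5}
$$

Other divergences and other tests are treated in [2], also for i.i.d. data.

In this work, the independence assumption is part of the mismatch. We keep the test and the relative entropy ball of [1], and ask how much memory the source may have before the exponent is lost. The answer is $\log(1/R_i)/\theta_i^c$ symbols, where $\theta_i^c$ is the value of a linear program. We find the loss on both sides of this threshold, and then solve the corresponding problem for arbitrary tests.

Testing with inaccurate models, including Markov ones, goes back to Kazakos [5], and the exponents for given Markov chains are classical [6]. The closest earlier question is that of Lam [7], who studies the worst-case effect of serial dependence on a performance measure of an i.i.d. input model. Atar and Merhav [8] bound exponents under model changes by Rényi divergences. Robust tests are known for memoryless classes [9]–[11] and for Markov processes of fixed order [12], [13]. The contamination model of [13] restricts the perturbation after every history. The ball used here restricts only its average, and so allows large changes after rare histories. Rare histories also govern the cost of learning a finite-memory source [14]. We know of no earlier determination of the critical memory, or of the exponents on either side of it.

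## II. Mismatched Likelihood Ratio Testing with Memory

A source of order $k\ge0$ is a stationary Markov chain with kernel $W(x|u)$, where $u\in\mathcal X^k$ is the context formed by the previous $k$ symbols. Under hypothesis $i$, the kernel lies in

$$
\mathcal B_k(\hat P_i,R_i)=\Big\{W:\ \sum_{u\in\mathcal X^k}\hat P_i^k(u)\,D\big(\hat P_i\|W(\cdot|u)\big)\le R_i\Big\}. \tag{6}
$$

The sum is the relative entropy rate between the model and the source. The balls grow with $k$, and $k=0$ gives the ball of [1]. Each is a compact set of strictly positive kernels.

Let $\epsilon_i$ be the largest error probability of a test over the sources in (6). A pair $(e_1,e_2)$ is *achievable* if some sequence of tests has $\liminf_n-\frac1n\log\epsilon_i\ge e_i$ for $i=1,2$. For the test (1), we write $\hat E_i^L(k,R_i)=\lim_n-\frac1n\log\epsilon_i$. The limit in $n$ is always taken first.

Let $\mathcal S_k$ be the set of distributions $Q(u,x)$ on $\mathcal X^{k+1}$ whose first $k$ and last $k$ coordinates have the same law. Each such $Q$ defines a stationary chain of order $k$. Put

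$$
D(Q\|W)=\sum_uQ(u)D\big(Q(\cdot|u)\|W(\cdot|u)\big),\qquad J_i(Q)=\min_{W\in\mathcal B_k(\hat P_i,R_i)}D(Q\|W). \tag{7}
$$

**Theorem 1.** *For fixed $k,R_1,R_2$,*

$$
\hat E_1^L(k,R_1)=\min_{Q\in\mathcal S_k:\ \mathbb E_Q\ell\ge\hat\gamma}J_1(Q),\qquad
\hat E_2^L(k,R_2)=\min_{Q\in\mathcal S_k:\ \mathbb E_Q\ell\le\hat\gamma}J_2(Q), \tag{8}
$$

*where $\ell$ is evaluated at the last symbol. Moreover, $(e_1,e_2)$ is achievable if and only if no $Q\in\mathcal S_k$ has both $J_1(Q)<e_1$ and $J_2(Q)<e_2$.*

**Remark 1.** Theorem 1 is a standard application of Markov types and Hoeffding's test [3], [6], [15]. The dimension of these optimizations grows exponentially with $k$. The following sections reduce them to single-letter expressions for small radii.

## III. Worst-Case Exponents with Long Memory

In this section the memory grows as the balls shrink:

$$
k\to\infty,\qquad \frac1k\log\frac1{R_i}\to\theta_i\in(0,\infty). \tag{9}
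$$

Smaller $\theta_i$ means longer memory. Let $h_i=\max_x\log(1/\hat P_i(x))$ and

$$
\ell^*(\theta)=\max\big\{\mathbb E_T\ell:\ H(T,\hat P_1)\ge\theta\big\}, \tag{10}
$$

with $\ell^*(\theta)=-\infty$ for $\theta>h_1$.

**Theorem 2.** *Assume (9) with $\theta_1\ne h_1$, and write $\ell^*=\ell^*(\theta_1)$. Then*

$$
\hat E_1^L(k,R_1)\to
\begin{cases}
E_1, & \ell^*\le\Lambda(\lambda)/\lambda,\\
\mu(\hat\gamma-\ell^*), & \Lambda(\lambda)/\lambda<\ell^*<\hat\gamma,\\
0, & \ell^*\ge\hat\gamma,
\end{cases} \tag{11}
$$

*where $\mu>\lambda$ is the unique solution of $\Lambda(\mu)=\mu\ell^*$. The type-II result follows by exchanging the hypotheses and replacing $\hat\gamma$ by $-\hat\gamma$. In particular, let*

$$
\theta_i^c=\max\Big\{H(T,\hat P_i):\ \mathbb E_T\log\frac{Q_\lambda}{\hat P_i}\ge0\Big\}. \tag{12}
$$

*The limit exists and is strictly smaller than $E_i$ if $\theta_i<\theta_i^c$, and it equals $E_i$ if $\theta_i>\theta_i^c$.*

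The value $\theta_1=h_1$ is excluded only from the general formula (11). When $h_1>\theta_1^c$, it is covered by the last sentence.

The loss is caused by *traps*. The constraint (6) leaves the source essentially free on any set of contexts whose model probability is far below $R_1$. The source can use this freedom to keep producing such contexts. Inside a trap, the test statistic drifts at a rate of up to $\ell^*$.

If $\ell^*\ge\hat\gamma$, a trap causes an error at no exponential cost. In the middle case of (11), a trap alone does not cause an error, but it still lowers the exponent. The bound is then attained by spending part of the time in the trap and the rest at the stronger tilt $Q_\mu$.

If a least likely letter under $\hat P_1$ has $\ell(x)\ge\hat\gamma$, the middle case never occurs. The exponent then jumps from $E_1$ to zero at $\theta_1=h_1$.

## IV. Sensitivity to Memory

We now find the size of the loss below the critical memory. With $S_i$ as in (5), define

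$$
\Delta_i=S_i\sqrt{R_i\big(1+S_i^2/2\big)^k}. \tag{13}
$$

**Theorem 3.** *Fix $\theta_i>\theta_i^c$. As $R_i\to0$,*

$$
\hat E_i^L(k,R_i)=E_i-(1+o(1))\,\Delta_i, \tag{14}
$$

*uniformly over $0\le k\le\theta_i^{-1}\log(1/R_i)$.*

*If $k$ lies in this range for both hypotheses, then (1) is minimax to first order. That is, for every $\zeta>0$ and all sufficiently small $R_1,R_2>0$, the pair with coordinates $E_i-(1-\zeta)\Delta_i$ is not achievable.*

The case $k=0$ is (5). Each further symbol of memory multiplies the sensitivity by $\sqrt{1+S_i^2/2}$. By Theorem 2, the constant $\theta_i^c$ cannot be lowered.

**Remark 2.** Formula (13) would suggest that the test survives until $k\log(1+S_i^2/2)$ reaches $\log(1/R_i)$. This is never correct, because

$$
\log(1+S_i^2/2)<\theta_i^c, \tag{15}
$$

as shown in Appendix C. The first-order formula is asymptotically exact up to the transition, and it still predicts a polynomially small loss at the point where the true loss stops vanishing.

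## V. Robust Testing with Memory

We next allow arbitrary tests. Define the compact convex set

$$
\mathcal K=\big\{\big(H(T,\hat P_1)-\xi,\ H(T,\hat P_2)-\xi\big):\ T\text{ a distribution on }\mathcal X,\ 0\le\xi\le H(T)\big\}. \tag{16}
$$

A stationary process with marginal $T$ and entropy rate $\xi$ has this pair of relative entropy rates with respect to the two models. Write $[a]_\theta=a\,\mathbb 1\{a<\theta\}$, and for $0\le\mu\le1$ put

$$
V(\mu)=\min_{a\in\mathcal K}\ (1-\mu)[a_1]_{\theta_1}+\mu[a_2]_{\theta_2}. \tag{17}
$$

Call $(\theta_1,\theta_2)$ *regular* if the following holds for each nonempty $I\subseteq\{1,2\}$: whenever some $a\in\mathcal K$ has $a_i\ge\theta_i$ for all $i\in I$, some point of $\mathcal K$ satisfies these inequalities strictly. This excludes only two lines and a curve.

**Theorem 4.** *Assume (9) with $(\theta_1,\theta_2)$ regular, and let $e_1,e_2>0$.*

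1. *If $(1-\mu)e_1+\mu e_2<V(\mu)$ for some $\mu\in[0,1]$, then $(e_1,e_2)$ is achievable for all large $k$.*
2. *If $(1-\mu)e_1+\mu e_2>V(\mu)$ for every $\mu\in[0,1]$, then $(e_1,e_2)$ is not achievable for any large $k$.*

*If some $a\in\mathcal K$ has $a_1\ge\theta_1$ and $a_2\ge\theta_2$, then $V\equiv0$. Otherwise, for $0<\mu<1$,*

$$
V(\mu)=\min\big\{-\Lambda(\mu),\ (1-\mu)A_1,\ \mu A_2\big\}, \tag{18}
$$

*where $A_1=\min\{a_1:a\in\mathcal K,\ a_2\ge\theta_2\}$, $A_2=\min\{a_2:a\in\mathcal K,\ a_1\ge\theta_1\}$ and $\min\emptyset=\infty$.*

Thus, unless the hypotheses share a trap, the limiting tradeoff is the lower convex envelope of the matched tradeoff and the two points $(A_1,0)$ and $(0,A_2)$. The best worst-case Bayes exponent tends to $\max_\mu V(\mu)$. When $\theta_1=\theta_2=\theta$ is regular, it is positive exactly when

$$
\theta>\max\Big\{D(\hat P_1\|\hat P_2),\ D(\hat P_2\|\hat P_1),\ \max_T\min_iH(T,\hat P_i)\Big\}. \tag{19}
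$$

The main difficulty is that an observation can alternate between traps of the two hypotheses faster than the context is renewed. Lemma 3 in Appendix D shows that this never does more harm than time sharing.

**Example 1.** Take $\hat P_1=\mathrm{Bern}(0.1)$, $\hat P_2=\mathrm{Bern}(0.8)$, $\hat\gamma=0$ and $R_1=R_2=R$, as in [1]. Then $E_1=E_2\approx0.347$, $1+S_1^2/2\approx2.136$ and $\theta_1^c=\log10$. Fix $\zeta>0$.

- For $k\le(1-\zeta)\log_{10}(1/R)$, the type-I loss is $O(R^{0.33})$.
- For $k\ge(1+\zeta)\log_{10}(1/R)$, the type-I exponent tends to zero.

By (19), the best test keeps a positive Bayes exponent down to $\theta=D(\hat P_2\|\hat P_1)\approx1.363$. It therefore survives about 69% more memory.

**Example 2.** Take $\hat P_1=\mathrm{Bern}(0.1)$, $\hat P_2=\mathrm{Bern}(0.2)$ and $\log5<\theta_1=\theta_2<\log10$. The type-I exponent of (1) tends to zero for every admissible threshold. On the other hand, $A_1=\infty$ and $A_2\ge\theta_1-\log2>D(\hat P_1\|\hat P_2)$. Since $-\Lambda(\mu)\le\mu D(\hat P_1\|\hat P_2)$, we get $V=-\Lambda$. The best tests retain the entire matched tradeoff.

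For $\hat\gamma=0$, the type-II exponent of (1) shows the middle case of (11). Its limit falls continuously from $E_2\approx0.0101$ at $\theta_2\approx0.461$ to zero at $\theta_2\approx0.424$.

## Appendix

### A. Proof of Theorem 1

Let $Q_{\boldsymbol x}\in\mathcal S_k$ be the empirical distribution of the $(k+1)$-blocks of $\boldsymbol x=(x_1,\dots,x_n)$, read cyclically. It takes polynomially many values, and $\mathbb E_{Q_{\boldsymbol x}}\ell$ is the statistic in (1). The kernels in a ball are bounded away from zero, so

$$
\mathbb P_W[Q_{\boldsymbol X}=Q]\le Ce^{-nD(Q\|W)}
$$

with $C$ independent of $n$, $Q$ and $W$ [15]. This proves "$\ge$" in (8).

Consider the test that decides 1 exactly when $J_1(Q_{\boldsymbol x})<e_1$. The same bound shows that it achieves $(e_1,e_2)$ if no $Q$ satisfies both strict inequalities in the theorem.

Conversely, let $Q\in\mathcal S_k$ be strictly positive. By the ergodic theorem and a change of measure, events of probability at least $1/2$ under the chain $Q$ have probability at least $e^{-nD(Q\|W)-o(n)}$ under $W$. The same holds for the decisions of a randomized test.

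Any $Q\in\mathcal S_k$ can be made positive, with an arbitrarily small change in $D(Q\|W)$, by mixing it with $Q_\mu^{k+1}$. Taking $\mu>\lambda$ also makes the first constraint in (8) strict, and taking $\mu<\lambda$ makes the second strict. This proves "$\le$" in (8). Finally, every test makes one of its two decisions with probability at least $1/2$ under $Q$, which proves the remaining implication. ∎

### B. Proof of Theorem 2

We first bound $J_i$ from both sides. In the proofs of the two lemmas we drop the index $i$ and write $p=\hat P_i$ and $p_{\min}=\min_xp(x)$.

For $W\in\mathcal B_k(p,R)$ and $\delta>0$, define the set of modified contexts

$$
\mathcal M=\Big\{u:\ \max_x\big|W(x|u)/p(x)-1\big|>\delta\Big\}.
$$

Pinsker's inequality and (6) give

$$
p^k(\mathcal M)\le\frac{R}{2\delta^2p_{\min}^2}. \tag{20}
$$

For $Q\in\mathcal S_k$, let $(X_t)_{t\in\mathbb Z}$ be its stationary chain and $U_t=(X_{t-k},\dots,X_{t-1})$. Put

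$$
a_i(t)=D\big(Q(\cdot|U_t)\|\hat P_i\big)\in[0,h_i],\qquad a_i(G)=\sum_{t\in G}a_i(t).
$$

Then $(a_1(t),a_2(t))\in\mathcal K$ for every $t$. All intervals below are intervals of integers. Given $0<\theta_i'<\theta_i$, define the random sets

$$
F_i=\big\{t:\ a_i((t-1-k,t-1])\ge k\theta_i'+h_i\big\}.
$$

For $t\in F_i$ we have

$$
a_i((t-k,t])\ge k\theta_i'\qquad\text{and}\qquad a_i((t-1-k,t-1])\ge k\theta_i'. \tag{21}
$$

**Lemma 1.** *Under (9), uniformly over $Q\in\mathcal S_k$,*

$$
J_i(Q)\ge\mathbb E\big[a_i(0)\mathbb 1\{0\notin F_i\}\big]-o(1).
$$

*Proof.* Fix $\delta>0$ and a kernel $W$ in the ball. If $U_0\notin\mathcal M$, then $D(Q(\cdot|U_0)\|W(\cdot|U_0))\ge a(0)-\delta$. Hence

$$
D(Q\|W)\ge\mathbb E[a(0)\mathbb 1\{0\notin F\}]-\delta-h\,\mathbb P[U_0\in\mathcal M,\ 0\notin F].
$$

Choose $\theta''\in(\theta',\theta)$ and let

$$
Y=\sum_{s=-k}^{-1}\log\frac{Q(X_s|U_s)}{p(X_s)}.
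$$

Given $U_{-k}$, the probability of the realized value of $U_0$ is $p^k(U_0)e^Y$. By (9) and (20),

$$
\mathbb P[U_0\in\mathcal M,\ Y\le k\theta'']\le e^{k\theta''}p^k(\mathcal M)\to0.
$$

The difference $Y-a([-k,-1])$ is a sum of $k$ martingale differences. Their variances are at most $\max_T\sum_xT(x)\log^2(T(x)/p(x))<\infty$. Chebyshev's inequality therefore gives $\mathbb P[Y>k\theta'',\ 0\notin F]=O(1/k)$. Both bounds are uniform in $Q$ and $W$, and $\delta$ is arbitrary. ∎

**Lemma 2.** *Fix finitely many stationary ergodic first-order chains $Q^{(j)}$, with relative entropy rates $a_i^{(j)}$ with respect to $\hat P_i$. Fix weights $\alpha_j>0$ summing to one, and let $Q\in\mathcal S_k$ be the $(k+1)$-dimensional marginal of $\sum_j\alpha_jQ^{(j)}$. Under (9),*

$$
\limsup_kJ_i(Q)\le\sum_j\alpha_j\,a_i^{(j)}\,\mathbb 1\{a_i^{(j)}\le\theta_i\}.
$$

*Proof.* The least favorable distributions in [1] are mixtures with the model. We use a mixture whose weight depends on the context:

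$$
W(\cdot|u)=\frac{p+r(u)Q(\cdot|u)}{1+r(u)},\qquad r(u)=\frac{R\,Q(u)}{p^k(u)}.
$$

Since $D(p\|W(\cdot|u))\le\log(1+r(u))\le r(u)$, this kernel belongs to the ball. Convexity of relative entropy, in the second argument and then in the first, gives

$$
D(Q\|W)\le\sum_uQ(u)\frac{D(Q(\cdot|u)\|p)}{1+r(u)}
\le\sum_j\alpha_j\,\mathbb E_{Q^{(j)}}\bigg[\frac{D(Q^{(j)}(\cdot|U)\|p)}{1+r(U)}\bigg].
$$

The $j$th expectation is at most $a^{(j)}$. Also $r(U)\ge\alpha_jR\,Q^{(j)}(U)/p^k(U)$. If $a^{(j)}>\theta$, the ergodic theorem shows that this tends to infinity in probability under $Q^{(j)}$. The $j$th expectation then tends to zero, since its numerator is bounded. ∎

We apply Lemma 2 to *sticky chains*. Such a chain repeats its last symbol with probability $\nu\in[0,1)$ and otherwise draws a fresh symbol from $T$. It is ergodic with marginal $T$. Its entropy rate is continuous in $\nu$, equals $H(T)$ at $\nu=0$, and tends to zero as $\nu\to1$. The rate pairs of sticky chains are therefore dense in $\mathcal K$.

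*Lower bound in (11).* Fix $\mu>0$ and $\theta_1'<\theta_1$. Let $Q$ satisfy $\mathbb E_Q\ell\ge\hat\gamma$, and set

$$
c(t)=a_1(t)\mathbb 1\{t\notin F_1\}-\mu\,\mathbb E_{Q(\cdot|U_t)}\ell.
$$

If $t\notin F_1$, then $c(t)\ge-\Lambda(\mu)$ by (3). If $t\in F_1$, let $T$ be the average of the distributions $Q(\cdot|U_s)$ over $s\in(t-k,t]$. By (21), $H(T,\hat P_1)\ge\theta_1'$. Hence the sum of $c$ over this window is at least $-k\mu\ell^*(\theta_1')$.

We now use a greedy covering, as in the proof of the ergodic theorem in [16]. Scan $(0,n]$ backwards. At a time outside $F_1$, remove that time. At a time $t\in F_1$ with $t\ge k$, remove $(t-k,t]$. The scan stops with fewer than $k$ times left. Taking expectations, dividing by $n$ and letting $n\to\infty$ gives

$$
\mathbb E\,c(0)\ge-\max\{\Lambda(\mu),\ \mu\ell^*(\theta_1')\}.
$$

By compactness, $\ell^*(\theta_1')\to\ell^*$ as $\theta_1'\uparrow\theta_1$. Lemma 1 and (8) now yield

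$$
\liminf_k\hat E_1^L\ge\mu\hat\gamma-\max\{\Lambda(\mu),\ \mu\ell^*\}. \tag{22}
$$

In the first case of (11), take $\mu=\lambda$ and use $E_1=\lambda\hat\gamma-\Lambda(\lambda)$. In the second, take the stated root. It exists and is unique because $\Lambda(\mu)/\mu$ increases strictly to $\max_x\ell(x)>\hat\gamma$. In the third case there is nothing to prove.

*Upper bound in (11).* The choice $Q=Q_\lambda^{k+1}$ gives $\hat E_1^L\le E_1$, which settles the first case.

In the other cases $\theta_1<h_1$. Mix a maximizer of (10) with a small mass on a least likely letter. This gives $T$ with $H(T,\hat P_1)>\theta_1$ and $\mathbb E_T\ell$ arbitrarily close to $\ell^*$. For $\nu$ close to one, the sticky chain with marginal $T$ has rate $a_1>\theta_1$.

Mix this chain with the i.i.d. source $Q_\mu$, where $\mu>\lambda$, giving the latter a weight $\alpha$ large enough that $\mathbb E_Q\ell\ge\hat\gamma$. This is possible because $\Lambda'(\mu)>\hat\gamma$. Lemma 2 gives

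$$
\limsup_k\hat E_1^L\le\alpha D(Q_\mu\|\hat P_1).
$$

In the third case, $\alpha$ can be made arbitrarily small. In the second, take $\mu$ to be the root. Then $\alpha$ can be made arbitrarily close to $(\hat\gamma-\ell^*)/(\Lambda'(\mu)-\ell^*)$, while $D(Q_\mu\|\hat P_1)=\mu(\Lambda'(\mu)-\ell^*)$. This proves (11).

*The critical value.* For $i=1$, the constraint in (12) reads $\mathbb E_T\ell\ge\Lambda(\lambda)/\lambda$. If $\theta_1>\theta_1^c$, then $\ell^*<\Lambda(\lambda)/\lambda$. The limit is then $E_1$ by (22) and the bound $\hat E_1^L\le E_1$, neither of which requires $\theta_1\ne h_1$.

If $\theta_1<\theta_1^c$, mixing a maximizer of (12) with a small amount of $Q_\lambda$ shows that $\ell^*>\Lambda(\lambda)/\lambda$. The limit is then either $0$ or $\mu\hat\gamma-\Lambda(\mu)$ with $\mu\ne\lambda$. Both are smaller than $E_1$. ∎

### C. Proof of Theorem 3

We treat $i=1$ and drop the index; the other case is symmetric. Put

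$$
p=\hat P_1,\quad q=Q_\lambda,\quad\omega=q/p,\quad\chi=S^2/2,\quad\kappa=1+\chi=\mathbb E_p\omega^2=\mathbb E_q\omega.
$$

For a string $u$, let $\omega(u)=\prod_j\omega(u_j)$. Thus $\Delta=\sqrt{2R\chi\kappa^k}$. All asymptotic estimates below are uniform over the permitted $k$, for which $R\le e^{-k\theta}$.

Let $x^*$ maximize $\omega$. Its point mass is feasible in (12), so $1/p(x^*)\le e^{\theta^c}$. Since $\kappa\le\omega(x^*)<1/p(x^*)$, we obtain (15). Since $\kappa\ge p(x^*)\omega(x^*)^2$, we also obtain

$$
\omega(x)^2/\kappa\le e^{\theta^c}\qquad\text{for every }x. \tag{23}
$$

*Step 1: a nearly least favorable source.* Fix $\zeta\in(0,1)$ and define

$$
W(x|u)=p(x)\big[1+w(u)(\omega(x)-1)\big],\qquad w(u)=\omega(u)\sqrt{\frac{2(1-\zeta)R}{\chi\kappa^k}}.
$$

By (23), $\max_uw(u)^2\le(2/\chi)R^{1-\theta^c/\theta}\to0$. Taylor expansion therefore gives

$$
\mathbb E_{p^k}D\big(p\|W(\cdot|U)\big)=(1+o(1))\frac\chi2\,\mathbb E_{p^k}w^2=(1+o(1))(1-\zeta)R.
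$$

So $W$ lies in the ball for small $R$. Since $\mathbb E_q(\omega-1)=\chi$, we similarly have

$$
E-D(q^{k+1}\|W)=(1+o(1))\,\chi\,\mathbb E_{q^k}w=(1+o(1))\sqrt{1-\zeta}\,\Delta.
$$

As $\zeta$ is arbitrary, $J(q^{k+1})\le E-(1-o(1))\Delta$. By (8), this proves one inequality in (14). The same distribution $q^{k+1}$ serves for both hypotheses, so Theorem 1 also gives the minimax assertion.

*Step 2: splitting an arbitrary perturbation.* Let $W$ be any kernel in the ball, and put $f(u,x)=\log(W(x|u)/p(x))$. Write $D(Q\|q)$ for the relative entropy in (7) with the memoryless kernel $q$. If $Q\in\mathcal S_k$ has $\mathbb E_Q\ell\ge\hat\gamma$, then

$$
D(Q\|W)=D(Q\|q)+\mathbb E_Q\log\omega-\mathbb E_Qf\ge E+D(Q\|q)-\mathbb E_Qf. \tag{24}
$$

For a function $\varphi$ on $\mathcal X^{k+1}$, define

$$
\Pi(\varphi)=\limsup_{n\to\infty}\frac1n\log\mathbb E_{q^n}\exp\sum_{t=2k+1}^n\varphi(U_t,X_t).
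$$

The Gibbs variational inequality, applied to $n$ symbols of the chain $Q$, gives $\mathbb E_Q\varphi\le D(Q\|q)+\Pi(\varphi)$.

Take $\delta=1/\log^2(1/R)$ in the definition of $\mathcal M$, and put

$$
g(u,x)=\Big(\frac{W(x|u)}{p(x)}-1\Big)\mathbb 1\{u\notin\mathcal M\},\qquad b(u,x)=f(u,x)\,\mathbb 1\{u\in\mathcal M\}.
$$

Then $f\le g+b$. Apply the variational inequality to $g/\eta$ and to $b/(1-\eta)$, where $\eta\in(0,1)$ is a constant to be chosen. With (24), this gives

$$
D(Q\|W)\ge E-\eta\,\Pi\Big(\frac g\eta\Big)-(1-\eta)\,\Pi\Big(\frac b{1-\eta}\Big). \tag{25}
$$

We show that the two subtracted terms are at most $(1+o(1))\Delta$ and $o(\Delta)$, uniformly in $W$.

*Step 3: small changes.* We have $|g|\le\delta$, and $\mathbb E_pg(u,X)=0$ for every $u$. For $|y|\le\delta<1$, we have $y-\log(1+y)\ge y^2/(2(1+\delta))$. Thus (6) implies $\mathbb E_{p^{k+1}}g^2\le2R(1+\delta)$. By the Cauchy–Schwarz inequality,

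$$
\mathbb E_{q^{k+1}}g=\mathbb E_{p^{k+1}}\big[\omega(U)(\omega(X)-1)g\big]\le\sqrt{1+\delta}\,\Delta,
$$

$$
\mathbb E_{q^{k+1}}|g|\le\sqrt{2R(1+\delta)\kappa^{k+1}}=O(\Delta).
$$

Split the times into residue classes modulo $k+1$. Within each class, the terms $g(U_t,X_t)$ are independent under $q^n$. Hölder's inequality gives

$$
\Pi(g/\eta)\le\frac1{k+1}\log\mathbb E_{q^{k+1}}e^{(k+1)g/\eta}.
$$

Now $(k+1)\delta\to0$, and $e^y\le1+y+y^2$ for $|y|\le1$. Therefore

$$
\eta\,\Pi(g/\eta)\le\mathbb E_{q^{k+1}}g+\frac{(k+1)\delta}\eta\,\mathbb E_{q^{k+1}}|g|\le(1+o(1))\Delta. \tag{26}
$$

*Step 4: large changes.* If $\mathcal M$ is empty, then $b=0$ and we are done. Otherwise, (20) gives

$$
p_{\min}^k\le p^k(\mathcal M)=O\big(R\log^4(1/R)\big).
$$

Hence $\log(1/R)=O(k)$. In particular, $k\to\infty$ and $p^k(\mathcal M)=O(k^4R)$.

Fix $\theta'\in(\theta^c,\theta)$. By (12) and compactness, there is $\sigma>0$ such that $H(T,p)\ge\theta'$ implies $\mathbb E_T\log\omega\le-\sigma$. For small $R$, every $u\in\mathcal M$ has $p^k(u)\le e^{-k\theta'}$. Applying the implication to the type of $u$ gives

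$$
\omega(u)\le e^{-\sigma k}\qquad\text{for all }u\in\mathcal M. \tag{27}
$$

Choose $\eta$ so that $p_{\min}^{-\eta/(1-\eta)}\le e^{\sigma/2}$. This choice does not depend on $k$, $R$ or $W$.

Call a time $t$ *bad* if $t>2k$ and $u_t\in\mathcal M$. Let $W_t=W(\cdot|u_t)$ at bad times and $W_t=p$ at all other times. The expectation defining $\Pi(b/(1-\eta))$ is at most

$$
Z_n=\sum_{\boldsymbol x}\prod_{t=1}^nW_t(x_t)\,\omega(x_t)\,e^{(\sigma/2)\mathbb 1\{t\text{ bad}\}}.
$$

For each $\boldsymbol x$, mark its last bad time $t$ and set aside the window $[t-k,t]$. Repeat with the times before $t-k$. This gives a set $\Sigma(\boldsymbol x)$ of marks whose windows are disjoint and cover all bad times. By (27), the factors other than $W_t$ in any one window have product at most

$$
\rho=e^{-\sigma k}\,\omega(x^*)\,e^{\sigma(k+1)/2}=O(e^{-\sigma k/2}).
$$

Outside the windows, the factor at time $t$ is $q(x_t)$.

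For a fixed set $\Sigma$, let $\mathbb P_\Sigma$ be the law that draws $X_t$ from $W_t$ inside the windows of $\Sigma$ and from $q$ outside them. Then

$$
Z_n\le\sum_\Sigma\rho^{|\Sigma|}\,\mathbb P_\Sigma[\text{every window of }\Sigma\text{ contains a bad time}], \tag{28}
$$

where the sum runs over subsets of $(2k,n]$ whose elements are more than $k$ apart.

Call $t\in\Sigma$ *leading* if $\Sigma$ has no element in $[t-2k,t)$. For a leading mark, the $k$ symbols before its window are drawn from $q$, independently of the earlier past. Inside the window, symbols are drawn from $p$ until the first bad time. So, given the symbols before time $t-2k$, the probability that this first bad time is $t-j$ is at most

$$
(q^j\times p^{k-j})(\mathcal M)\le\sqrt{\kappa^j\,p^k(\mathcal M)},\qquad0\le j\le k,
$$

by the Cauchy–Schwarz inequality. The window therefore contains a bad time with conditional probability at most

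$$
\beta=(k+1)\sqrt{\kappa^k\,p^k(\mathcal M)}=O(k^3\Delta).
$$

By successive conditioning, each leading mark contributes a factor $\beta$ to the probability in (28).

Every other mark follows its predecessor at one of the $k$ distances $k+1,\dots,2k$. Sum first over the marks that follow each leading mark, and then over the set of leading marks. Since $k\rho\to0$, this gives

$$
Z_n\le\Big(1+\beta\rho\sum_{m\ge0}(k\rho)^m\Big)^n=\Big(1+\frac{\beta\rho}{1-k\rho}\Big)^n.
$$

Hence $\Pi(b/(1-\eta))\le O(k^3e^{-\sigma k/2}\Delta)=o(\Delta)$. Together with (25), (26) and (8), this proves the other inequality in (14). ∎

### D. Proof of Theorem 4

We need a deterministic lemma.

**Lemma 3.** *Let $\mathcal C\subset[0,\infty)^2$ be a convex set that meets both coordinate axes. Let $\tau_1,\tau_2>0$ and*

$$
v=\inf_{a\in\mathcal C}\big([a_1]_{\tau_1}+[a_2]_{\tau_2}\big).
$$

*Let $a(t)\in\mathcal C$ for $t\in\mathbb Z$. Suppose that the sets $F_1,F_2\subset\mathbb Z$ satisfy (21) with $\tau_i$ in place of $\theta_i'$. Define*

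$$
c(t)=a_1(t)\mathbb 1\{t\notin F_1\}+a_2(t)\mathbb 1\{t\notin F_2\},\qquad c(G)=\sum_{t\in G}c(t).
$$

*Then $c((0,n])\ge(n-k)v$ for every $n$.*

*Proof.* We may assume $v>0$. Since $\mathcal C$ meets both axes, $v<\tau_1$ and $v<\tau_2$. The average of $a(t)$ over a nonempty finite set $G$ lies in $\mathcal C$. Hence, for $\{i,j\}=\{1,2\}$,

$$
a_i(G)\ge\tau_i|G|\quad\Longrightarrow\quad v|G|\le a_j(G)<\tau_j|G|. \tag{29}
$$

In particular, $F_1$ and $F_2$ are disjoint. Also $c(t)\ge v$ for $t\notin F_1\cup F_2$.

*Step 1.* Suppose that $(r,s]$ avoids $F_2$, so that $c\ge a_2$ on it. By (29), any window $(t-k,t]\subset(r,s]$ with $t\in F_1$ has cost at least $kv$. The backward scan of Appendix B therefore stops at some $t\in[r,s]$ with

$$
t-r<k,\qquad c((t,s])\ge v(s-t),\qquad\text{and either }t=r\text{ or }t\in F_1. \tag{30}
$$

We also record the following fact. Let $t\in F_1$ with $0<t-r<k$, and put $N=(r,t]$ and $M=(t-k,r]$. If $a_2(N)<v|N|$, then (29) gives $a_1(N)<\tau_1|N|$. Since $a_1(M\cup N)\ge k\tau_1$, it follows, using (29) again, that

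$$
a_1(M)>\tau_1|M|,\qquad a_2(M)<\tau_2|M|. \tag{31}
$$

*Step 2.* Suppose that $(r,s]$ avoids $F_2$ and that $a_2((s-k,s])\ge k\tau_2$. We claim that

$$
c((r,s])\ge v(s-r). \tag{32}
$$

First let $s-r\ge k$. The last $k$ times cost at least $k\tau_2$. Apply (30) to $(r,s-k]$ and let $N=(r,t]$ be the remainder. It suffices to show that

$$
a_2(N)+k\tau_2\ge(|N|+k)v.
$$

This is clear if $a_2(N)\ge v|N|$, which includes the case of empty $N$. Otherwise (31) applies, and $a_2(M\cup N)\ge kv$ by (29). Thus $a_2(N)>kv-(k-|N|)\tau_2$, and the required inequality follows from $\tau_2>v$.

Now let $m=s-r<k$, and suppose that $c((r,s])<vm$. Then $(r,s]$ meets $F_1$. Let $t$ be its last element in $F_1$. Each later time in $(r,s]$ costs at least $v$, so $N=(r,t]$ has $a_2(N)\le c(N)<v|N|$, and (31) applies.

Split $M$ into $M''=(t-k,s-k]$ and the nonempty interval $M'=(s-k,r]$. Since $a_2((r,s])<vm$,

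$$
a_2(M')>k\tau_2-vm=\tau_2|M'|+(\tau_2-v)m.
$$

Subtract this from the second inequality of (31), and use $|M''|=s-t\le m$. We obtain

$$
a_2(M'')<\tau_2|M''|-(\tau_2-v)m\le v|M''|.
$$

In particular, $M''$ is nonempty. By (29), the last two displays imply $a_1(M')<\tau_1|M'|$ and $a_1(M'')<\tau_1|M''|$. Their sum contradicts the first inequality of (31). This proves (32).

*Step 3.* Steps 1 and 2 also hold with the indices exchanged. Partition $(0,n]$ from left to right into maximal intervals that do not meet both $F_1$ and $F_2$.

If $(r,s]$ is not the last interval, then $s+1\in F_i$ for an index $i$ such that $(r,s]$ avoids $F_i$. The second inequality of (21) gives $a_i((s-k,s])\ge k\tau_i$, so (32) applies. On the last interval, (30) loses at most $kv$. Summing over the intervals proves the lemma. ∎

*Achievability.* Since $\mathcal K$ meets both axes, $V(0)=V(1)=0$. We may therefore take $0<\mu<1$. Fix $\theta_i'<\theta_i$, and let $V'$ be (17) with these thresholds.

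Apply Lemma 3 to each realization of the process $((1-\mu)a_1(t),\ \mu a_2(t))$ from Appendix B, with $\mathcal K$ and the thresholds scaled in the same way. Take expectations, divide by $n$ and let $n\to\infty$. Stationarity and Lemma 1 give

$$
(1-\mu)J_1(Q)+\mu J_2(Q)\ge V'(\mu)-o(1),
$$

uniformly over $Q\in\mathcal S_k$.

The map $(a,\theta)\mapsto[a]_\theta$ is lower semicontinuous for $a\ge0$, and $\mathcal K$ is compact. Hence $V'(\mu)\to V(\mu)$ as $\theta_i'\uparrow\theta_i$. If $(1-\mu)e_1+\mu e_2<V(\mu)$, then for large $k$ no $Q$ has both $J_1(Q)<e_1$ and $J_2(Q)<e_2$. Theorem 1 proves part 1.

*Converse.* Let $\mathcal G$ be the convex hull of the points $([a_1]_{\theta_1},[a_2]_{\theta_2})$, $a\in\mathcal K$. Suppose that $\mathcal G$ avoided the open quadrant $\{y:y_1<e_1,\ y_2<e_2\}$. A separating line would then give some $\mu\in[0,1]$ with $(1-\mu)e_1+\mu e_2\le V(\mu)$, contrary to the assumption of part 2. So there are finitely many points $a^{(j)}\in\mathcal K$ and weights $\alpha_j>0$, summing to one, with

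$$
\sum_j\alpha_j\,[a_i^{(j)}]_{\theta_i}<e_i,\qquad i=1,2.
$$

By regularity and convexity, we can move each $a^{(j)}$ by an arbitrarily small amount so that every inequality $a_i^{(j)}\ge\theta_i$ becomes strict. By density, we can also take each $a^{(j)}$ to be the rate pair of a sticky chain. Lemma 2 then gives, for every large $k$, a single $Q$ with $J_1(Q)<e_1$ and $J_2(Q)<e_2$. Theorem 1 proves part 2.

*The formula for $V$.* If some $a\in\mathcal K$ has $a_1\ge\theta_1$ and $a_2\ge\theta_2$, it gives the value zero in (17). Otherwise, the points with $a_1\ge\theta_1$ give the minimum $\mu A_2$, and those with $a_2\ge\theta_2$ give $(1-\mu)A_1$. All remaining points give at least

$$
\min_{a\in\mathcal K}\ (1-\mu)a_1+\mu a_2=-\Lambda(\mu),
$$

where the equality follows from (3) and (16). Finally, $V(\mu)\le-\Lambda(\mu)$ because $[a]_\theta\le a$. This proves (18). ∎

## References

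[1] P. Boroumand and A. Guillén i Fàbregas, "Error exponents of mismatched likelihood ratio testing," arXiv:2001.03917, 2020.

[2] P. Boroumand and A. Guillén i Fàbregas, "Mismatched binary hypothesis testing: Error exponent sensitivity," arXiv:2107.06679, 2021.

[3] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[4] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[5] D. Kazakos, "Statistical discrimination using inaccurate models," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[6] S. Natarajan, "Large deviations, hypotheses testing, and source coding for finite Markov chains," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[7] H. Lam, "Sensitivity to serial dependency of input processes: A robust approach," *Management Science*, vol. 64, 2018.

[8] R. Atar and N. Merhav, "Information-theoretic applications of the logarithmic probability comparison bound," arXiv:1412.6769, 2014.

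[9] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[10] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] G. Gül, "Asymptotically minimax robust likelihood ratio test," arXiv:2602.08174, 2026.

[12] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax optimal sequential hypothesis tests for Markov processes," *Ann. Statist.*, vol. 48, 2020.

[13] J. Li, S. Chakraborty, and A. Tewari, "Robust detection of LLM-generated text under contamination," arXiv:2609.29935, 2026.

[14] M. Skorski, "Learning finite-memory binary sources," arXiv:2610.40845, 2026.

[15] I. Csiszár, "The method of types," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[16] Y. Katznelson and B. Weiss, "A simple proof of some ergodic theorems," *Israel J. Math.*, vol. 42, 1982.
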